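# GENERIC STABILITY OF STRICTLY EFFICIENT SUBGRADIENTS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We study cone-convex set-valued maps into $\mathbb R^m$, $m\ge2$, that are connected (have local continuous selections) and have finite scalarisations. We ask whether, at a generic point, the scalarised strictly efficient subgradients are unique and norm continuous for all weights at once. On $\ell_p$, $1<p<\infty$, this holds for every such map if and only if $m\le3$ and $m<2p-1$. On $L_p[0,1]$ it holds if and only if $m=2$ and $p>3/2$. In particular, Asplund's theorem on an infinite-dimensional Hilbert space extends to two objectives but not to three. The results are applied to Lagrange multipliers.

## 1. INTRODUCTION

Li and Xu [9] introduced the strictly efficient subgradient of a set-valued map, proved its existence, and used it to state optimality conditions. To serve as a measure of sensitivity, a subgradient or a multiplier must also be stable under small changes of the data. For one objective, Asplund's theorem [1, 14] gives this stability generically: on a reflexive space, for instance, a continuous convex function is Fréchet differentiable on a dense $G_\delta$ set. With several objectives there is one convex function for each weight. Stability of the whole efficient frontier requires a common point of Fréchet differentiability for these uncountably many functions.

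Kuk, Tanino and Tanaka [8] and García-Castaño and Melguizo Padial [5] studied sensitivity at a given efficient point. Borwein [2] and Veselý and Zajíček [15] studied differentiability of single-valued convex operators. Borwein [3] treated convex-concave functions, with conclusions that are generic in the two variables jointly and so allow exceptional weights at every point. Klemenc and Scagliotti [7] proved a uniqueness result for almost every weight. Drusvyatskiy, Ioffe and Lewis [4] obtained generic stability for semi-algebraic problems. The closest analogue of our results is due to Lindenstrauss, Preiss and Tišer [10]. They related Fréchet differentiability of Lipschitz maps into $\mathbb R^n$ to asymptotic smoothness of order about $t^n$.

In this paper we show that the critical order for convex set-valued maps with $m$ objectives is $t^{(m+1)/2}$. For the maps of Definition 2.1, we first prove generic Fréchet differentiability when the space is asymptotically smoother than this. If $m\ge4$, the map must also be Gateaux differentiable on a dense set. Next, on every Banach space with a noncompact operator into $\ell_{(m+1)/2}$, we construct a map that is everywhere Gateaux differentiable and nowhere Fréchet differentiable. With two objectives this already happens on the uniformly convex and uniformly smooth space $\ell_{3/2}$. We deduce complete answers for $\ell_p$ and $L_p[0,1]$ with $1<p<\infty$, for $c_0$ and for Hilbert spaces, critical exponents included. The last section treats multipliers.

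## 2. PRELIMINARIES AND DEFINITIONS

Let $X$ be a real Banach space and $C\subset X$ a nonempty open convex set. Let $Y=\mathbb R^m$ with $m\ge2$, and let $D\subset Y$ be a convex cone with a nonempty compact base $B$. We write
$$k=m-1,\qquad q=\frac{m+1}{2}=1+\frac k2,\qquad B^{st}=\{f\in Y^*:\min_B f>0\}.$$
Elements of $B^{st}$ are called weights. The Euclidean norm is $|\cdot|$, and $t^+=\max\{t,0\}$.

A map $F:C\to2^Y$ is *$D$-convex* if
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subset F(\lambda x_1+(1-\lambda)x_2)+D$$
for $x_1,x_2\in C$ and $0\le\lambda\le1$. It is *connected* at $x$ if it has a continuous selection near $x$.

**DEFINITION 2.1:** The map $F$ is *admissible* if it is $D$-convex, connected at every point of $C$, and
$$\varphi_f(x):=\inf\{f(y):y\in F(x)\}>-\infty\qquad(x\in C,\ f\in B^{st}).$$
It is *Gateaux (Fréchet) differentiable* at $x$ if $\varphi_f$ is Gateaux (Fréchet) differentiable at $x$ for every $f\in B^{st}$. A property holds *generically* if it holds on a dense $G_\delta$ subset of $C$.

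**DEFINITION 2.2:** ([9]) An operator $T\in L(X,Y)$ is a *strict subgradient* of $F$ at $(x,y)$, where $y\in F(x)$, if for some neighbourhood $N$ of zero
$$\operatorname{cone}\{y'-y-T(x'-x):x'\in C,\ y'\in F(x')\}\cap(N-B)=\emptyset .$$
The set of these operators is $\partial_{FE}F(x,y)$.

For admissible $F$, [9, Theorem 3.2] says that $T\in\partial_{FE}F(x,y)$ if and only if
$$f(y)=\varphi_f(x)\quad\text{and}\quad f\circ T\in\partial\varphi_f(x)\qquad\text{for some }f\in B^{st}.$$
A weight therefore constrains only $f\circ T$, and uniqueness and stability will refer to this functional.

Fix $b\in B$, and choose coordinates $Y=\mathbb R^k\times\mathbb R$ in which $b=(0,1)$. Every weight is a positive multiple of some $(w,1)$, where $w$ ranges over a nonempty open convex set $W\subset\mathbb R^k$. By rescaling the first $k$ coordinates we can make $W$ contain a cube of any prescribed size. Put
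$$\varphi(x,w)=\varphi_{(w,1)}(x).$$
This function is convex in $x$ and concave in $w$. Its subdifferential in $x$ is denoted by $\partial_x\varphi$.

**LEMMA 2.1.** *Let $F$ be admissible, $x_0\in C$, and $Q\subset W$ a closed cube. Then $\varphi$ is Lipschitz on $U\times Q$ for some ball $U$ about $x_0$.*

PROOF: Take a closed cube $Q'\subset W$ with $Q\subset\operatorname{int}Q'$. A continuous selection bounds $\varphi(x,w)$ above for $x$ near $x_0$ and $w\in Q'$. Hence each $\varphi(\cdot,w)$ is continuous at $x_0$. By concavity, the finitely many vertices of $Q'$ give a uniform lower bound near $x_0$. Bounded convex or concave functions are Lipschitz on smaller concentric sets, with constants depending only on the bound and the sets. Apply this in each variable. ∎

Write
$$\Delta(x,h,w)=\varphi(x+h,w)+\varphi(x-h,w)-2\varphi(x,w),\qquad 
\omega(x,w)=\lim_{t\downarrow0}\ \sup_{\|h\|\le1}\frac{\Delta(x,th,w)}t .$$
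The quotient $\Delta(x,th,w)/t$ is nondecreasing in $t$. By Lemma 2.1, $\omega$ is therefore upper semicontinuous. The next lemma is a form of Šmulian's criterion.

**LEMMA 2.2.** *For admissible $F$, the following are equivalent.*

(i) *$\varphi(\cdot,w)$ is Fréchet differentiable at $x$.*

(ii) *$\omega(x,w)=0$.*

(iii) *If $(x_n,w_n)\to(x,w)$, $x_n^*\in\partial_x\varphi(x_n,w_n)$ and $x^*\in\partial_x\varphi(x,w)$, then $\|x_n^*-x^*\|\to0$.*

*Moreover, if $\omega(x,w)>\alpha$, then every neighbourhood of $x$ contains two points at which $\varphi(\cdot,w)$ has subgradients more than $\alpha$ apart.*

PROOF: The equivalence of (i) and (ii) is standard [14, Chapter 1]. In the situation of (iii), for small fixed $t>0$ and uniformly in $\|h\|\le1$,
$$t(x_n^*-x^*)(h)\le\varphi(x_n+th,w_n)-\varphi(x_n,w_n)+\varphi(x-th,w)-\varphi(x,w)=\Delta(x,th,w)+o(1).$$
So (ii) implies (iii). If $x^*_\pm\in\partial_x\varphi(x\pm th,w)$, then $\Delta(x,th,w)\le t(x_+^*-x_-^*)(h)$. This proves the last assertion and shows that (iii) implies (ii). ∎

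Thus Gateaux differentiability of $F$ means that $\partial\varphi_f(x)$ is a singleton for every weight. Fréchet differentiability adds norm stability for every weight.

**DEFINITION 2.3:** (see [6]) The *modulus of asymptotic smoothness* of $X$ is
$$\bar\rho(t)=\sup_{\|x\|=1}\ \inf_M\ \sup_{h\in M,\ \|h\|\le1}\big(\|x+th\|-1\big),$$
where $M$ ranges over the closed subspaces of finite codimension.

For $\ell_p$ one has $\bar\rho(t)=(1+t^p)^{1/p}-1$, and for $c_0$ one has $\bar\rho(t)=0$ when $t\le1$. Taking $M$ to be the kernel of a functional norming $x$ shows that $\bar\rho$ is at most twice the usual modulus of smoothness. Hence $\bar\rho(t)=O(t^{\min\{p,2\}})$ for $L_p$, $1<p<\infty$, and $\bar\rho(t)=O(t^2)$ for Hilbert spaces [11, Section 1.e].

## 3. STABILITY OF SUBDIFFERENTIALS OF SET-VALUED MAPPINGS

We first deal with finitely many directions. The following lemma is a variant of the Morse–Sard theorem for differences of convex functions on $\mathbb R^2$, due to Landis and to Pavlica and Zajíček (see [13]). We give a direct proof, using Minty's change of variables [12].

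**LEMMA 3.1.** *Let $m\le3$, let $F$ be admissible, and let $V\subset X$ be a finite-dimensional subspace. For a dense set of $x\in C$, all the functions $\varphi(\cdot,w)$, $w\in W$, are differentiable at $x$ along $V$.*

PROOF: We begin with a fact about null sets. If $S\subset\mathbb R^2$ and $\gamma:S\to\mathbb R$ satisfies
$$|\gamma(z)-\gamma(z')|\le\Lambda|z-z'|^2,\tag{3.1}$$
then $\gamma(S)$ is Lebesgue null.

To see this, we may assume that $S$ lies in a unit square and, extending $\gamma$ by continuity, that $S$ is compact. Divide the square into squares of side $\delta$, and each of these into $N^2$ equal subsquares. Call a $\delta$-square full if all its subsquares meet $S$. In a full square, any two points of $S$ are joined by at most $2N$ steps in $S$ of length at most $\sqrt5\,\delta/N$. So $\gamma$ oscillates there by at most $10\Lambda\delta^2/N$. On any other $\delta$-square that meets $S$, the oscillation is at most $2\Lambda\delta^2$. Such a square has a subsquare in $S_{2\delta}\setminus S$, where $S_{2\delta}$ is the $2\delta$-neighbourhood of $S$. Hence $\gamma(S)$ has measure at most
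$$10\Lambda/N+2\Lambda N^2\operatorname{area}(S_{2\delta}\setminus S).$$
Let $\delta\to0$ and then $N\to\infty$.

Now restrict the first variable of $\varphi$ to a line, with parameter $s$. Fix rationals $\alpha<\beta$ and consider all pairs $(s,w)$ with $[\alpha,\beta]\subset\partial_s\varphi(s,w)$. For each pair choose a supergradient $v$ of $\varphi(s,\cdot)$ at $w$, and put $z=w-v\in\mathbb R^k\subset\mathbb R^2$. For two such pairs with $s\le s'$,
$$\begin{aligned}(\beta-\alpha)(s'-s)&\le\varphi(s',w)-\varphi(s,w)+\varphi(s,w')-\varphi(s',w')\\&\le-(v-v')\cdot(w-w')\le\tfrac14|z-z'|^2.\end{aligned}$$
So $s$ is a function of $z$ satisfying (3.1). Taking the union over $\alpha,\beta$, we see that for almost every $s$ all the functions $\varphi(\cdot,w)$ are differentiable at $s$ along the line.

For $h\ne0$, $\varepsilon>0$ and a closed cube $Q\subset W$, the set
$$\{x\in C:\lim_{t\downarrow0}\Delta(x,th,w)/t\ge\varepsilon\text{ for some }w\in Q\}$$
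is closed in $C$. It contains no segment parallel to $h$, so it is nowhere dense. Apply Baire's theorem with $h$ in a basis of $V$, $\varepsilon=1/n$, and countably many cubes covering $W$. The lemma follows because a convex function of finitely many variables is differentiable wherever its partial derivatives exist. ∎

**THEOREM 3.1.** *Suppose that $X$ has an equivalent norm for which*
$$\liminf_{t\downarrow0}\ \bar\rho(t)/t^{(m+1)/2}=0.\tag{3.2}$$
*Let $F:C\to2^Y$ be admissible. If $m\ge4$, assume also that $F$ is Gateaux differentiable on a dense subset of $C$. Then $F$ is generically Fréchet differentiable.*

PROOF: For a closed cube $Q\subset W$ and $\varepsilon>0$, the set
$$A(Q,\varepsilon)=\{x\in C:\omega(x,w)\ge\varepsilon\text{ for some }w\in Q\}$$
is closed in $C$. The points where $F$ is not Fréchet differentiable form a countable union of such sets. It suffices to show that each has empty interior.

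Suppose instead that, after a translation, $A(Q,\varepsilon)$ contains $U=\{x:\|x\|<4r\}$. By Lemma 2.1 we may assume that $\varphi$ is $L$-Lipschitz in each variable on the product of $U$ and a neighbourhood of $Q$. Fix $t$ with $0<t<\min\{r/2,8/\varepsilon\}$.

*Step 1. If $\|x\|<3r$ and $M$ is a closed subspace of finite codimension, there are $w\in Q$ and $h\in M$, $\|h\|\le1$, with*
$$\Delta(x,th,w)\ge\varepsilon t/4.\tag{3.3}$$

The unit ball of $X/M$ lies in the convex hull of finitely many vectors of norm less than $2$. Lifting them, we obtain a finite-dimensional subspace $V$ such that every $h$ with $\|h\|\le1$ can be written as
$$h=h_1+h_2,\qquad h_1\in V,\quad\|h_1\|\le2,\quad h_2\in M,\quad\|h_2\|\le3.$$
By Lemma 3.1, or by hypothesis if $m\ge4$, there are points $x'$ arbitrarily near $x$ at which every $\varphi(\cdot,w)$ is differentiable along $V$. For such an $x'$ choose $w\in Q$ with $\omega(x',w)\ge\varepsilon$. By convexity,
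$$\Delta(x',\tau h,w)\le\tfrac12\Delta(x',2\tau h_1,w)+\tfrac12\Delta(x',2\tau h_2,w).$$
The first term on the right is $o(\tau)$ as $\tau\downarrow0$, uniformly in $h$. Monotonicity of the difference quotients now gives
$$\sup_{h\in M,\ \|h\|\le1}\Delta(x',th,w)\ge\varepsilon t/3.$$
Taking $4L\|x-x'\|<\varepsilon t/12$ proves (3.3).

*Step 2. We combine all the weights in one convex function.* Put $\Omega=\{z\in\mathbb R^k:\operatorname{dist}(z,Q)\le L+1\}$ and
$$g(x,z)=\max_{w\in Q}\big[\varphi(x,w)-\tfrac12|w-z|^2\big],\qquad\Gamma(x)=\int_\Omega g(x,z)\,dz.$$
Each $g(\cdot,z)$ is convex, and $\Gamma$ is Lipschitz on $U$ with some constant $L_1>0$.

Let $x,h,w$ satisfy (3.3), and let $v$ be a supergradient of $\varphi(x,\cdot)$ at $w$. Then $|v|\le L$, and for every $z$,
$$g(x,z)\le\varphi(x,w)+v\cdot(z-w)+\tfrac12|v|^2,\qquad g(x\pm th,z)\ge\varphi(x\pm th,w)-\tfrac12|z-w|^2.$$
These inequalities and the convexity of $g(\cdot,z)$ give
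$$g(x+th,z)+g(x-th,z)-2g(x,z)\ge\big(\varepsilon t/4-|z-(w-v)|^2\big)^+.$$
The ball with centre $w-v$ and radius $(\varepsilon t/8)^{1/2}$ lies in $\Omega$. Integration yields
$$\Gamma(x+th)+\Gamma(x-th)-2\Gamma(x)\ge c\,t^{1+k/2}=c\,t^q,\tag{3.4}$$
where $c>0$ depends only on $k$ and $\varepsilon$.

*Step 3. We compare $\Gamma$ with the norm.* Let $0<\eta<L_1r$. Choose $x$ at which
$$\Gamma(x)-4L_1\max\{\|x\|,r\}$$
is within $\eta$ of its supremum over $\|x\|<3r$. Comparison with the value at $0$ gives $\|x\|<2r$.

There is a closed subspace $M$ of finite codimension such that
$$\max\{\|x\pm th\|,r\}\le\max\{\|x\|,r\}+2r\bar\rho(2t/r)+\eta\qquad(h\in M,\ \|h\|\le1).$$
Indeed, take $M=X$ if $\|x\|\le r/2$, and otherwise apply Definition 2.3 at $x/\|x\|$. For the vector $h\in M$ given by Step 1, inequality (3.4) and the choice of $x$ imply
$$c\,t^q\le2\eta+8L_1\big(2r\bar\rho(2t/r)+\eta\big).$$
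Letting $\eta\to0$, we obtain $c\,t^q\le16L_1r\,\bar\rho(2t/r)$ for all small $t$. This contradicts (3.2). ∎

We next show that (3.2) cannot be weakened to $\bar\rho(t)=O(t^{(m+1)/2})$. Let $c_{00}$ be the space of finitely supported sequences and $(e_n)$ its unit vectors. Let $P_n$ be the projection onto the first $n$ coordinates, with $P_0=0$.

The construction rests on the following lemma. For the function $\|x\|_q^q$, each dyadic range of sizes of the $x_i$ makes a bounded contribution to the sum in (3.5), but the total is unbounded. The lemma supplies a convex function for which the total is bounded.

**LEMMA 3.2.** *There is a convex, coordinatewise nondecreasing function $\psi$ on $c_{00}$ such that $0\le\psi(x)\le2\|x\|_q^q$, $\psi(P_ix)\le\psi(x)$ for all $i$, and*
$$\sum_{i\in I(x)}x_i^{k/2}\le2^{m+2},\qquad\text{where }I(x)=\big\{i:x_i>2\big(\psi(x)-\psi(P_{i-1}x)\big)\big\}.\tag{3.5}$$

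PROOF: Let $x$ be supported in $\{1,\dots,n\}$. For $s,v\in[0,\infty)^n$ put $r_{ij}=(x_i-s_i-\dots-s_j)^+$ when $i\le j$. Define $\psi(x)$ as the minimum of the cost $\sum_i(s_i+v_i)$ subject to
$$\sum_{i\le j}\frac{r_{ij}^m}{v_i}\le1\qquad(j=1,\dots,n).\tag{3.6}$$
Here $0/0=0$, and $r/0=\infty$ for $r>0$.

Since $m\ge2$, the function $(r,v)\mapsto(r^+)^m/v$ is convex and lower semicontinuous on $\mathbb R\times[0,\infty)$. So (3.6) defines a closed convex set of triples $(x,s,v)$. The choice $s_i=x_i^+$, $v_i=0$ is feasible, and the minimum is attained. Feasible pairs can be truncated or extended by zeros, so the value does not depend on $n$, and $\psi(P_ix)\le\psi(x)$. It also follows that $\psi$ is convex and nondecreasing.

*The upper bound.* Take $v_i=(x_i^+)^q$. Successively choose $s_j\ge0$ as small as the $j$th constraint permits. If $s_j>0$, that constraint is an equality. Since $r_{ij}^m/v_i\le r_{ij}^{m-q}=r_{ij}^{q-1}$, we then have $\sum_{i\le j}r_{ij}^{q-1}\ge1$.

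Put $N_j=\sum_{i\le j}r_{ij}^q$ and $N_0=0$. Convexity of $t^q$ gives, for every $j$,
$$N_{j-1}+(x_j^+)^q-N_j\ge q\,s_j\sum_{i\le j}r_{ij}^{q-1}\ge s_j.$$
Summing over $j$ gives $\sum_js_j\le\|x\|_q^q$. Hence $\psi(x)\le2\|x\|_q^q$.

*Proof of (3.5).* Now let $(s,v)$ be optimal, and put
$$a_i=\sum_{j\ge i}(s_j+v_j),\qquad I=\{i\le n:x_i>2a_i\}.$$
Truncation gives $\psi(x)-\psi(P_{i-1}x)\ge a_i$, so $I(x)\subset I$. For $i\in I$ we have $r_{in}\ge x_i/2>0$, and hence $v_i>0$. Put $u_i=x_i^m/v_i$. The last constraint gives
$$\sum_{i\in I}u_i\le2^m.\tag{3.7}$$

Fix $i\in I$, and let $l\le i$ be the least index with $a_l\le x_i$. The function
$$O(\tau)=\sum_{j<l}\frac{\big((x_j-s_j-\dots-s_n+\tau)^+\big)^m}{v_j}\qquad(\tau\in\mathbb R)$$
is convex and nondecreasing, with values in $[0,\infty]$. Put $\pi=1-O(0)$. If $j\in I$ and $x_j\le x_i$, then $a_j\le x_i$, so $j\ge l$. The last constraint therefore gives
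$$\pi\ge2^{-m}\sum_{j\in I,\ x_j\le x_i}u_j>0.\tag{3.8}$$

For $0<\kappa<1$, make the following changes and leave the other variables fixed:
$$s_i'=s_i+\kappa x_i,\qquad v_j'=\frac{v_j}{1-\kappa}\quad(j\ge l,\ j\ne i),\qquad\frac1{v_i'}=\frac{1-\kappa}{v_i}+\frac{\kappa\pi}{x_i^m}.$$
We check that the new pair is feasible. In a constraint with $j<i$, the numerators are unchanged and no denominator decreases. Let $j\ge i$, and put $\tau=s_{j+1}+\dots+s_n$, so that $0\le\tau\le x_i$. In the $j$th constraint, the terms with index less than $l$ had sum $O(\tau)$. Their new sum is
$$O(\tau-\kappa x_i)\le O((1-\kappa)\tau)\le(1-\kappa)O(\tau)+\kappa O(0).$$
The remaining terms had sum at most $1-O(\tau)$. Since $r_{ij}\le x_i$, their new sum is at most $(1-\kappa)(1-O(\tau))+\kappa\pi$. The total is at most $1$, as required.

By optimality, the right derivative of the cost at $\kappa=0$ is nonnegative:
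$$x_i+\sum_{j\ge l}v_j-\frac{\pi v_i^2}{x_i^m}\ge0.$$
As $\sum_{j\ge l}v_j\le a_l\le x_i$ and $v_i=x_i^m/u_i$, this gives $\pi x_i^{k}\le2u_i^2$. By (3.8),
$$x_i^{k/2}\le2^{(m+1)/2}\,u_i\Big(\sum_{j\in I,\ x_j\le x_i}u_j\Big)^{-1/2}.$$
Positive numbers $b_j$ satisfy $\sum_j b_j(b_1+\dots+b_j)^{-1/2}\le2(\sum_jb_j)^{1/2}$. List $I$ in increasing order of $x_i$ and apply this inequality to the $u_i$. With (3.7) we obtain
$$\sum_{i\in I}x_i^{k/2}\le2^{(m+1)/2}\cdot2\cdot2^{m/2}\le2^{m+2}.\qquad∎$$

**THEOREM 3.2.** *Suppose that there is a noncompact bounded linear operator from $X$ into $\ell_{(m+1)/2}$. Then there is an admissible map $F:X\to2^Y$ with compact values that is Gateaux differentiable at every point and Fréchet differentiable at no point.*

PROOF: We first take $X=\ell_q$. The function $\psi$ of Lemma 3.2 is convex and bounded on bounded sets, hence Lipschitz on bounded sets. Extend it to $\ell_q$ by continuity, and put
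$$g_n(x)=\psi(P_{n-1}x)+\tfrac12x_n^+.$$
These functions are convex, nondecreasing, and Lipschitz on bounded sets uniformly in $n$.

*Step 1. Choice of weights.* Let $(d^n)$ be a dense sequence in $\ell_q$ with $d^n=P_{n-1}d^n$. It can be obtained by inserting zero vectors into an enumeration of the rational vectors of $c_{00}$. Let $Q\subset W$ be a closed cube of side $2^{m+4}$. Choose $z_n\in Q$ inductively so that
$$|z_n-z_i|^2\ge d^n_i\qquad(i\in I(d^n)).\tag{3.9}$$
This is possible because $I(d^n)\subset\{1,\dots,n-1\}$ and, by (3.5), the excluded balls have total volume at most $2^k2^{m+2}$. That is less than the volume of $Q$.

Define
$$H(x,y)=\sup_i\big[g_i(x)+z_i\cdot y-\tfrac12|z_i|^2\big]\qquad(x\in\ell_q,\ y\in\mathbb R^k).$$
Then $H$ is convex, nondecreasing in $x$, and Lipschitz on bounded sets.

If $i\notin I(d^n)$, then $g_i(d^n)\le\psi(d^n)$, with equality for $i=n$. If $i\in I(d^n)$, then (3.9) gives $g_i(d^n)\le\psi(d^n)+\frac12|z_i-z_n|^2$. Since
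$$z_i\cdot z_n-\tfrac12|z_i|^2=\tfrac12|z_n|^2-\tfrac12|z_i-z_n|^2,$$
it follows that
$$H(d^n,z_n)=\psi(d^n)+\tfrac12|z_n|^2.\tag{3.10}$$

*Step 2. The map.* We smooth $H$ by an infimal convolution, a standard device. Put
$$K=\{\xi:|\xi_n|\le2^{-n}\text{ for all }n\},\qquad\chi(s)=1-\sqrt{1-s^2},\qquad\theta(\xi)=\sum_n2^{-n}\chi(2^n\xi_n).$$
The set $K$ is compact and convex, and $\theta$ is continuous and convex on it. Define
$$F(x)=\big\{\big(-y,\ H(x-\xi,y)+\theta(\xi)\big):y\in Q,\ \xi\in K\big\}.$$
The values are compact, and each fixed pair $(y,\xi)$ gives a continuous selection. The map is $D$-convex because $(0,1)\in D$. So $F$ is admissible, and
$$\varphi(x,w)=\min_{y\in Q,\ \xi\in K}\big[H(x-\xi,y)+\theta(\xi)-w\cdot y\big].\tag{3.11}$$

*Step 3. Gateaux differentiability.* Let $(y,\xi)$ attain the minimum in (3.11), and let $x^*\in\partial_x\varphi(x,w)$. For $\xi'\in K$,
$$x^*(\xi'-\xi)\le\varphi(x+\xi'-\xi,w)-\varphi(x,w)\le\theta(\xi')-\theta(\xi).$$
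Varying one coordinate shows that $x^*(e_n)$ is a subgradient of $\chi$, relative to $[-1,1]$, at $2^n\xi_n$. The function $\chi$ has one subgradient at each interior point and none at the endpoints. Hence $x^*$ is unique, and the continuous convex function $\varphi(\cdot,w)$ is Gateaux differentiable at $x$.

*Step 4. Failure of Fréchet differentiability.* Fix $x\in\ell_q$, and let $\xi^0$ attain
$$\mu=\min_{\xi\in K}\big[\psi(x-\xi)+\theta(\xi)\big].$$
Choose $n_j\to\infty$ such that $d^{n_j}\to x-\xi^0$ and $z_{n_j}$ converges to some $w\in Q$. By (3.10), $H(x-\xi^0,w)=\psi(x-\xi^0)+\frac12|w|^2$. Taking $(y,\xi)=(w,\xi^0)$ in (3.11) gives
$$\varphi(x,w)\le\mu-\tfrac12|w|^2.$$
On the other hand, for $t\in\mathbb R$,
$$H(x+te_n-\xi,y)-w\cdot y\ge\psi(P_{n-1}(x-\xi))+\tfrac12(x_n+t-\xi_n)^++(z_n-w)\cdot y-\tfrac12|z_n|^2.$$
Along $n=n_j$, the right side tends to $\psi(x-\xi)+\frac12t^+-\frac12|w|^2$, uniformly on $Q\times K$. Therefore
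$$\liminf_{j\to\infty}\varphi(x+te_{n_j},w)\ge\varphi(x,w)+\tfrac12t^+\qquad(t\in\mathbb R).\tag{3.12}$$
Using both $t$ and $-t$, we obtain $\omega(x,w)\ge\frac12$.

*Step 5. General $X$.* Let $J_0:X\to\ell_q$ be noncompact. Choose a bounded sequence whose images are separated and, by reflexivity of $\ell_q$, weakly convergent. Taking normalised differences gives a bounded sequence $(h_n)$ with $\|J_0h_n\|=1$ and $J_0h_n\to0$ weakly. After passing to a subsequence, $\|J_0h_n-b_n\|\to0$ for disjointly supported unit vectors $b_n$.

The norming functionals $b_n^*$ are also disjointly supported, so $Jx=(b_n^*(J_0x))_n$ defines a bounded operator into $\ell_q$. It satisfies $\|Jh_n-e_n\|\to0$. The map $F\circ J$ is admissible, has compact values, and is everywhere Gateaux differentiable. Since $\varphi(\cdot,w)$ is Lipschitz on bounded sets, (3.12) remains true with $Jh_{n_j}$ in place of $e_{n_j}$. As $(h_n)$ is bounded, $F\circ J$ is nowhere Fréchet differentiable. ∎

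The extra hypothesis for $m\ge4$ in Theorem 3.1 cannot be dropped. This follows from a Cantor set construction of the kind introduced by Whitney [16].

**LEMMA 3.3.** *If $m\ge4$ and $X\ne\{0\}$, there is an admissible map on $X$ that fails to be Gateaux differentiable at every point of some nonempty open set.*

PROOF: Let $\nu$ be a bijection from $\{0,2,4,6\}^3$ onto $\{0,\dots,63\}$. Let $S$ consist of the points $z=\sum_{j\ge1}8^{-j}\delta_j$ with $\delta_j\in\{0,2,4,6\}^3$, and put
$$\gamma(z)=\tfrac1{128}\sum_{j\ge1}64^{-j}\nu(\delta_j).$$
If two expansions first differ at place $j$, then $|z-z'|\ge8^{-j}$ and $|\gamma(z)-\gamma(z')|\le\frac12 64^{-j}$. Thus $|\gamma(z)-\gamma(z')|\le\frac12|z-z'|^2$, and $\gamma(S)=[0,1/128]$.

Place $S$ isometrically in a unit cube $Q\subset W$, and fix $0\ne x^*\in X^*$. Put
$$H(x,y)=\max_{z\in S}\big[|x^*(x)-\gamma(z)|+z\cdot y-\tfrac12|z|^2\big],\qquad F(x)=\{(-y,H(x,y)):y\in Q\}.$$
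As before, $F$ is admissible. If $x^*(x)=\gamma(z)$, then $H(x,z)=\frac12|z|^2$, so $\varphi(x,z)\le-\frac12|z|^2$. Also
$$\varphi(x+h,z)\ge|x^*(h)|-\tfrac12|z|^2\qquad(h\in X).$$
Hence $F$ is not Gateaux differentiable at any $x$ with $0<x^*(x)<1/128$. ∎

**THEOREM 3.3.** *Let $m\ge2$ and $1<p<\infty$. Consider the following statements about maps from open convex subsets of $X$ into $2^Y$.*

(a) *Every admissible map is generically Fréchet differentiable.*

(b) *Every admissible map that is everywhere Gateaux differentiable is generically Fréchet differentiable.*

*For the spaces below, they hold exactly in the cases shown.*

| $X$ | (a) | (b) |
|---|---|---|
| $\ell_p$ | $m\le3$ and $m<2p-1$ | $m<2p-1$ |
| $L_p[0,1]$ | $m=2$ and $p>3/2$ | $m=2$ and $p>3/2$ |
| infinite-dimensional Hilbert space | $m=2$ | $m=2$ |
| $c_0$ | $m\le3$ | all $m$ |

PROOF: In the first three rows put $\sigma=p$, $\sigma=\min\{p,2\}$ and $\sigma=2$, respectively. Then $\bar\rho(t)=O(t^\sigma)$, so (3.2) holds if $q<\sigma$. For $c_0$ it always holds. Theorem 3.1 gives all the positive assertions.

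In each of the first three rows there is a bounded operator from $X$ onto $\ell_\sigma$. For $L_p[0,1]$, use normalised averages over disjoint intervals if $p\le2$, and Rademacher coefficients if $p\ge2$. If $q\ge\sigma$, its composition with the inclusion $\ell_\sigma\subset\ell_q$ is noncompact. Then Theorem 3.2 shows that (a) and (b) both fail. Finally, (a) fails for $m\ge4$ by Lemma 3.3. ∎

**REMARK 3.1.** These failures require set-valued maps. If an admissible $F$ is single-valued, every $\varphi_f$ is a linear combination of $m$ fixed continuous convex functions. Such a map is generically Fréchet differentiable on every Asplund space. We do not claim that the hypotheses of Theorems 3.1 and 3.2 together cover all Banach spaces.

## 4. STABILITY OF OPTIMALITY CONDITIONS

Let $Z$ be a Banach space, $E\subset Z$ a convex cone, and $X_0$ a convex subset of a vector space. Let $F:X_0\to2^Y$ be $D$-convex and $G:X_0\to2^Z$ be $E$-convex. We perturb the right-hand side of the problem studied in [9]:
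$$(\mathrm{VP}_u)\qquad\min_{x\in X_0}F(x)\quad\text{subject to}\quad G(x)\cap(u-E)\ne\emptyset.$$
Let $\Phi(u)$ be the union of the sets $F(x)$ over the feasible points. The map $\Phi$ is $D$-convex.

**DEFINITION 4.1:** A *multiplier* of $(\mathrm{VP}_u)$ for $s^*\in B^{st}$ is a functional $k^*\in Z^*$, nonnegative on $E$, such that
$$s^*(y)+k^*(z-u)\ge\inf s^*(\Phi(u))\qquad(x\in X_0,\ y\in F(x),\ z\in G(x)).\tag{4.1}$$

If the infimum is attained at $y_0\in F(x_0)$ with $x_0$ feasible, then (4.1) forces $k^*(z_0-u)=0$ for all $z_0\in G(x_0)\cap(u-E)$. For $u=0$ these are the optimality conditions of [9, Lemma 4.1].

**LEMMA 4.1.** *Suppose that $\Phi$ is admissible on an open convex set $C\subset Z$, and put $\varphi_{s^*}=\inf s^*(\Phi(\cdot))$. For $u\in C$, the set of multipliers for $s^*$ is $-\partial\varphi_{s^*}(u)$.*

PROOF: This is the usual duality argument. By convexity, subgradients relative to $C$ are subgradients on all of $Z$. Let $k^*$ be a multiplier. If $z\in u'-E$, then $k^*(z)\le k^*(u')$, so (4.1) gives
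$$\varphi_{s^*}(u')+k^*(u'-u)\ge\varphi_{s^*}(u)\qquad(u'\in Z).$$
Conversely, this inequality with $u'=z$ gives (4.1). With $u'=u+e$, $e\in E$, it gives $k^*(e)\ge0$, since $\Phi(u)\subset\Phi(u+e)$. ∎

**THEOREM 4.1.** *Let $m\in\{2,3\}$, let $Z$ have an equivalent norm satisfying (3.2), and let $\Phi$ be admissible on an open convex set $C\subset Z$. Then a generic $u\in C$ has the following properties for every $s^*\in B^{st}$.*

(i) *The problem $(\mathrm{VP}_u)$ has exactly one multiplier $k^*$ for $s^*$.*

(ii) *If $u_n\to u$, $s_n^*\to s^*$, and $k_n^*$ is a multiplier of $(\mathrm{VP}_{u_n})$ for $s_n^*$, then $\|k_n^*-k^*\|\to0$.*

PROOF: Apply Theorem 3.1 to $\Phi$. Divide each weight and its multiplier by the value of the weight at $b$, and use Lemmas 2.2 and 4.1. ∎

**THEOREM 4.2.** *Let $m\ge2$, $1<p\le(m+1)/2$, $D=\mathbb R^m_+$ and $Z=\ell_p$, and let $E$ be the positive cone of $\ell_p$. There is a problem $(\mathrm{VP}_u)$ with $m-1$ linear objectives, one continuous convex objective and a surjective linear constraint map such that, for every $u\in Z$:*

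(i) *each weight has an optimal solution and exactly one multiplier;*

(ii) *there is a weight for which every neighbourhood of $u$ contains two right-hand sides whose multipliers are more than $1/4$ apart in norm.*

PROOF: Use the standard coordinates, so that $W=(0,\infty)^k$. Take $H,Q,K,\theta$ from the proof of Theorem 3.2, and note that $K\subset\ell_p\subset\ell_q$. On $X_0=\ell_p\times Q\times K$ put
$$F(x,y,\xi)=\big\{\big(-y,\ H(x-\xi,y)+\theta(\xi)\big)\big\},\qquad G(x,y,\xi)=\{-x\}.$$
The constraint is $x\ge-u$. Since $H$ is nondecreasing in $x$, the optimal value for the weight $(w,1)$ is attained and equals $\varphi(-u,w)$, with $\varphi$ given by (3.11). Fixing $y,\xi$ and taking $x=-u$ gives a continuous selection of $\Phi$, so $\Phi$ is admissible on $Z$.

Step 3 of the proof of Theorem 3.2 and Lemma 4.1 give (i). The vectors $e_n$ have norm one in $\ell_p$, so (3.12) gives $\omega(u,w)\ge1/2$ for the map $\Phi$ and some $w\in Q$. The last assertion of Lemma 2.2 and Lemma 4.1 now give (ii). ∎
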